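# The cost of fitting the inputs in Gaussian gated mixture of linear experts models

Claude

*Autonomous unpublished manuscript*

### Abstract

The denominator of a Gaussian gate is a probability density function, and the usual estimators of Gaussian gated mixture of linear experts (MoLE) models treat it as a model for the input. Denseness theorems for these models leave it unconstrained. We determine how many experts are needed when it must also fit the input. We take the most favorable setting: the input is a single Gaussian in $p$ dimensions, and the conditional law is itself a Gaussian gated model with a fixed number of experts. We prove that $n$ experts attain vanishing joint Kullback–Leibler error if and only if the quadratic parts of the true log-odds have approximate rank $o(\log n)$. For gates that depend on the length of the input, we find the exact limiting error of $e^{Rp}$ experts, for every $R$. It follows that a two-expert target can require $[\Theta(\log(1/\epsilon))]^{p/4}$ experts for joint error $\epsilon$. When the true experts are well separated, we also identify the best joint fit of any subexponential size. Additional experts do not improve it, and its predictions can be badly wrong.

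**Keywords:** cluster-weighted model; Gaussian gate; high dimension; joint likelihood; mixture of experts

## 1 Introduction

A mixture of experts model (Jacobs et al., 1991) describes an output $Y\in\mathbb R^q$ by averaging simple probability density functions (PDFs), with weights that depend on an input $X\in\mathbb R^p$. Write $\phi_d(\cdot;\mu,\Sigma)$ for the $d$-dimensional Gaussian PDF, and let $[n]=\{1,\dots,n\}$. The Gaussian gated mixture of linear experts (MoLE) model with $n$ experts is

$$
f(y|x)=\sum_{z=1}^n\frac{\pi_z\phi_p(x;\mu_z,\Sigma_z)}{f_X(x)}\,\phi_q(y;a_z+\mathbf B_z^\top x,\mathbf C_z),
\qquad
f_X(x)=\sum_{z=1}^n\pi_z\phi_p(x;\mu_z,\Sigma_z).
$$

Here the weights $\pi_z>0$ sum to one, and all covariance matrices are positive definite.

Wang and Mendel (1992) and Norets and Pelenis (2014) proved denseness results for the mean functions and the conditional PDFs of such models, respectively. Nguyen et al. (2019) obtained multiple-output versions via closure under sums and products, and offered them as an explanation for the practical success of the model. Further results in Lebesgue spaces appear in Nguyen et al. (2021). In all of these theorems, $f_X$ is only a normalizing factor.

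In practice, $f_X$ has a second role. The algorithm of Xu et al. (1995), the cluster-weighted models of Ingrassia et al. (2012), and the locally-linear mappings of Deleforge et al. (2015) all maximize the likelihood of the joint PDF $f(x,y)=f_X(x)f(y|x)$. If the data have PDF $g$, then the population objective is the Kullback–Leibler divergence

$$
\mathrm{KL}(g\|f)=\mathrm{KL}(g_X\|f_X)+\mathbb E\,\mathrm{KL}\big(g(\cdot|X)\,\|\,f(\cdot|X)\big). \tag{1}
$$

We ask how many more experts are needed to make both terms of (1) small than to make only the second term small.

Joint and conditional fitting have long been compared for parametric classifiers (Efron, 1975; Ng and Jordan, 2002). For mixtures, Wade et al. (2014) and Gadd et al. (2020) observed that joint models use many components when the input has many coordinates. Some cost is to be expected when $g_X$ is complicated. We remove this cause by taking $g_X$ to be a single Gaussian, and $g(y|x)$ to be a Gaussian gated model with a fixed number $K$ of experts. One expert then makes the first term of (1) zero, and $K$ experts make the second term zero.

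Existing results on Gaussian mixtures do not determine the cost of doing both. Nguyen (2026) studies which PDFs are Kullback–Leibler limits of finite Gaussian mixtures. Ma et al. (2024) give sharp component counts for univariate location mixtures with a fixed variance. Closer in spirit is Eldan (2020), who decomposes high-dimensional measures into pieces of small covariance at a controlled entropy cost, and obtains mean-field bounds in terms of the spectrum of an interaction matrix. Those are upper bounds, and the pieces need not be Gaussian. We know of no earlier lower bound for the present problem.

Theorem 1 characterizes the targets that $n$ experts can fit jointly. Theorem 2 gives the exact limiting error for radial gates, and Theorem 3 converts it into a number of experts. Theorem 4 identifies what joint fitting returns when the number of experts is subexponential. The lower bounds place no restriction on the fitted parameters.

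Section 2 contains the setup and some known tools. We state the main results in Section 3, prove them in Section 4, and discuss them in Section 5. The lemmas are proved in the Appendix.

## 2 Preliminary results

Let $\mathcal F_n$ be the class of joint PDFs $f_X(x)f(y|x)$ with at most $n$ experts. This is the class of all mixtures of at most $n$ nondegenerate Gaussians on $\mathbb R^{p+q}$. Write $\gamma=\phi_p(\cdot;0,\mathbf I)$ and $\phi=\phi_1(\cdot;0,1)$. The symbols $\xi,\xi',\xi_i$ denote independent standard normal variables. Limits are taken as $p\to\infty$ unless stated otherwise, and we often suppress the dependence on $p$.

Fix $K\ge2$ and $q\ge1$. For Gaussian PDFs $h_1,\dots,h_K$ on $\mathbb R^q$, and $u\in\mathbb R^K$, put

$$
h(y|u)=\sum_{k=1}^KS_k(u)h_k(y),\qquad S_k(u)=\frac{e^{u_k}}{\sum_{l=1}^Ke^{u_l}}.
$$

Note that $\|h(\cdot|u)-h(\cdot|u')\|_1\le2\|u-u'\|$. Our targets are

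$$
g_p(x,y)=\gamma(x)\,h(y|Q(x)),\qquad Q_k(x)=x^\top\mathbf A_kx-\operatorname{tr}\mathbf A_k+b_k^\top x+c_k, \tag{2}
$$

where each $\mathbf A_k$ is symmetric and $Q_K=0$.

The conditional PDFs in (2) are exactly the Gaussian gated models with $K$ constant experts, with $2\mathbf A_k=\Sigma_K^{-1}-\Sigma_k^{-1}$. They belong to the class $\mathcal L_q^*$ of Nguyen et al. (2019). Since $\mathcal F_n$ is affine invariant, any other nondegenerate Gaussian input reduces to (2) by whitening. We use the following assumptions.

**[A1]** The experts $h_1,\dots,h_K$ are distinct and do not depend on $p$.

**[A2]** There is an $M<\infty$ such that $\|\mathbf A_k\|_F,\|b_k\|,|c_k|\le M$ for all $k$ and $p$, where $\|\cdot\|_F$ is the Frobenius norm.

Assumption [A2] says that the log-odds $Q_k(X)$ have bounded second moments. The quantity of interest is

$$
\mathcal E_p(n)=\inf_{f\in\mathcal F_n}\mathrm{KL}(g_p\|f).
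$$

The PDF $\rho_0(x,y)=\gamma(x)K^{-1}\sum_kh_k(y)$ lies in $\mathcal F_K$ and satisfies $g_p\le K\rho_0$. Thus $\mathcal E_p(K)\le\log K$ in every dimension.

For a matrix $\mathbf A$ with singular values $\sigma_1(\mathbf A)\ge\sigma_2(\mathbf A)\ge\cdots$, and for real $r\ge0$, let

$$
\|\mathbf A\|_{(r)}^2=\sum_{i\le r}\sigma_i(\mathbf A)^2,\qquad \tau(\mathbf A,r)^2=\sum_{i>r}\sigma_i(\mathbf A)^2.
$$

The first quantity is a norm when $r\ge1$. The second is the Frobenius distance from $\mathbf A$ to the matrices of rank at most $r$.

We require four standard facts.

**(F1)** For probability measures $P,P'$ on a Euclidean space, and any bounded measurable $\psi\ge0$,
$$
\mathrm{KL}(P\|P')\ge\int\log(1+\psi)\,dP-\log\Big(1+\int\psi\,dP'\Big).
$$
The supremum over compactly supported Lipschitz $\psi\ge0$ equals $\mathrm{KL}(P\|P')$. This is the formula of Donsker and Varadhan (1975), after adding a constant to the test function and approximating it boundedly and pointwise.

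**(F2)** If $X\sim\gamma$ and $\mathbf A$ is symmetric, then $\operatorname{Var}(X^\top\mathbf AX)=2\|\mathbf A\|_F^2$. Moreover, for every $b$,
$$
\big|\mathbb E\,e^{\mathrm i(X^\top\mathbf AX+b^\top X)}\big|\le\prod_i\big(1+4\sigma_i(\mathbf A)^2\big)^{-1/4}.
$$

**(F3)** Distinct Gaussian PDFs are linearly independent (Yakowitz and Spragins, 1968).

**(F4)** If $c_k,d_k$ are real and the $d_k$ are not all equal, then $\sum_ke^{c_k+d_k\zeta}$ has a zero in $\mathbb C$. Otherwise, Hadamard's factorization theorem would make it a single exponential.

We also use the soft covering lemma of information theory (Wyner, 1975; Han and Verdú, 1993), in the following form.

**Lemma 1.** *Let $(f_u)$ be a measurable family of PDFs, let $\rho$ be a PDF, and let $\Lambda>0$. Draw a random index $U$, and then draw $V$ from $f_U$. For each $N\in\mathbb N$, there exist $u_1,\dots,u_N$ such that*
$$
\Big\|\frac1N\sum_{i=1}^Nf_{u_i}-\mathbb Ef_U\Big\|_1\le2\,\mathbb P\big(f_U(V)>\Lambda\rho(V)\big)+\sqrt{\Lambda/N}.
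$$

## 3 Main results

Our first result decides, for every target satisfying the assumptions and every growing number of experts, whether the joint error vanishes.

**Theorem 1.** *Assume [A1] and [A2], and let $n_p\to\infty$. Then $\mathcal E_p(n_p)\to0$ if and only if there exist integers $r_p=o(\log n_p)$ such that*
$$
\max_{k\in[K]}\tau(\mathbf A_k,r_p)\to0. \tag{3}
$$

Soft-max gates have $\mathbf A_k=0$, so they are fitted by any growing number of experts. Polynomially many experts suffice exactly when the approximate rank is $o(\log p)$. A sequence $n_p$ suffices for all targets if and only if $p^{-1}\log n_p\to\infty$.

Next, we compute the error for the simplest gates of full rank. Let
$$
T(x)=\frac{\|x\|^2-p}{\sqrt{2p}},
$$
which is asymptotically standard normal under $\gamma$. Make the following assumption, which implies [A2].

**[B1]** $Q_k=c_k+d_kT$, where $c_k$ and $d_k$ do not depend on $p$, and $\Delta=\max_kd_k-\min_kd_k>0$.

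These are the gates generated by centered spherical Gaussians whose variances are $1+O(p^{-1/2})$. Put $w_k(t)=S_k(c+td)$. The limiting PDF of $(T(X),Y)$ is
$$
G(t,y)=\phi(t)\sum_{k=1}^Kw_k(t)h_k(y).
$$
For $v\in(0,1]$, let $\mathcal H_v$ be the set of laws of $(T'+\sqrt v\,\xi,Y')$, where $(T',Y')$ is any random element of $\mathbb R\times\mathbb R^q$ that is independent of $\xi$. Define
$$
J(v)=\inf_{H\in\mathcal H_v}\mathrm{KL}(G\|H).
$$
This is a convex problem that does not involve $p$.

**Theorem 2.** *Assume [A1] and [B1]. If $n_p\to\infty$ and $p^{-1}\log n_p\to R\in[0,\infty)$, then*
$$
\mathcal E_p(n_p)\to J(e^{-4R}).
$$

Thus a joint model with $n$ experts sees the statistic $T$ through Gaussian noise of variance $n^{-4/p}$. Let $N_p(\epsilon)$ be the least $n$ such that $\mathcal E_p(n)\le\epsilon$.

**Theorem 3.** *Assume [A1] and [B1]. There are constants $C_0,C_1,C_2>0$, depending only on $(c_k,d_k,h_k)_{k\in[K]}$, such that*
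$$
e^{-C_0/v}\le J(v)\le-\log\Big[1-\exp\Big(-\frac{\pi^2(1-v)}{8\Delta^2v}\Big)\Big],\qquad 0<v\le1. \tag{4}
$$
*Furthermore, for each $\epsilon\in(0,1/2)$ and all sufficiently large $p$,*
$$
\big[C_1\log(1/\epsilon)\big]^{p/4}\le N_p(\epsilon)\le\big[C_2\log(1/\epsilon)\big]^{p/4}. \tag{5}
$$

One might hope that the unavoidable error falls on the first term of (1), where it would not affect prediction. The next result shows otherwise. Let
$$
\omega_k=\mathbb E\,w_k(\xi),\qquad \theta_k=\frac{\mathbb E\,\xi w_k(\xi)}{\omega_k},\qquad w_k^*(t)=\frac{\omega_k\phi(t-\theta_k)}{\sum_l\omega_l\phi(t-\theta_l)}.
$$

**Theorem 4.** *Assume [B1], with $q=1$ and $h_k=\phi_1(\cdot;k,\varepsilon_p)$, where $\varepsilon_p\to0$. Suppose that $n_p\ge K$ and $\log n_p=o(p)$. Define the $K$-expert model*
$$
f_p^*(x,y)=\sum_{k=1}^K\omega_k\,\phi_p\Big(x;0,\big(1+\theta_k\sqrt{2/p}\big)\mathbf I\Big)h_k(y).
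$$
*Then $\mathrm{KL}(g_p\|f_p^*)-\mathcal E_p(n_p)\to0$. Moreover, if $f_p\in\mathcal F_{n_p}$ and $\mathrm{KL}(g_p\|f_p)-\mathcal E_p(n_p)\to0$, then $\|f_p-f_p^*\|_1\to0$, and*
$$
\int\Big\|f_p(\cdot|x)-\sum_{k=1}^Kw_k^*(T(x))h_k\Big\|_1\gamma(x)\,dx\to0. \tag{6}
$$

Joint fitting therefore returns the gates $w_k^*$ in place of the true gates $w_k$. For example, let $K=2$ and $w_1(t)=1/(1+e^{-\lambda t})$, with $\lambda>0$. The fitted log-odds have slope
$$
\theta_1-\theta_2=2\,\mathbb E[\xi\tanh(\lambda\xi/2)]<\sqrt{8/\pi}<1.6,
$$
however large the true slope $\lambda$ is. With unbalanced gates, an expert can be almost ignored on the inputs for which it is responsible.

**Corollary 1.** *For each $\epsilon>0$, there is a target as in Theorem 4, with $K=2$, such that the set*
$$
\{t:\ w_1(t)>1-\epsilon\ \text{ and }\ w_1^*(t)<\epsilon\}
$$
*has probability greater than $1-\epsilon$ under $\phi w_1/\omega_1$. This is the limiting PDF of $T(X)$ among the observations generated by the first expert.*

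## 4 Proofs of main results

We use five further lemmas, and write $n=n_p$ throughout. The first converts $L^1$ approximation into a bound on $\mathcal E_p$.

**Lemma 2.** *Let $g_p$ have the form (2). Let $f_p\in\mathcal F_{n-K}$ and $\bar f_p\ge0$ satisfy $\|f_p-\bar f_p\|_1\to0$. If $\bar f_p/g_p$ converges in distribution under $g_p$ to a random variable $L$, then, for every $\eta\in(0,1)$,*
$$
\limsup\mathcal E_p(n)\le-\mathbb E\log\big[(1-\eta)L+\eta/K\big].
$$

The next two lemmas serve Theorem 1. One shows that a gate cannot be narrow in many directions. The other isolates the part of the log-odds that is spread over many directions.

**Lemma 3.** *Let $\delta>0$, $s=e^{-4/\delta}/(2e)$, and $n\to\infty$. Suppose that $\|\sum_{z\le n}\pi_z\phi_p(\cdot;\mu_z,\Sigma_z)-\gamma\|_1\to0$. Call $z$ narrow if $\Sigma_z$ has at least $\lceil\delta\log n\rceil$ eigenvalues in $(0,s]$. Then the total weight of the narrow components tends to zero.*

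**Lemma 4.** *Assume [A2], let $\ell=\log n\to\infty$, and suppose that no sequence $r_p=o(\ell)$ satisfies (3). Along a subsequence, there exist orthogonal projections $\mathbf P$ of rank $o(\ell)$, and symmetric matrices $\mathbf D_k$ with $\mathbf P\mathbf D_k=0$ and $\mathbf D_K=0$, such that:*

*(i) $\mathbf Pb_k=b_k$ and $\|\mathbf A_k-\mathbf P\mathbf A_k\mathbf P-\mathbf D_k\|_F\to0$;*

*(ii) $2\operatorname{tr}(\mathbf D_k\mathbf D_l)\to\Gamma_{kl}$, for a nonzero matrix $\Gamma$;*

*(iii) $\lim_{\delta\downarrow0}\limsup_p\max_k\|\mathbf D_k\|_{(\delta\ell)}=0$.*

The last two lemmas give the two halves of Theorem 2. Let $\chi_p$ be the PDF of $T(X)$ under $\gamma$. By Stirling's formula and Scheffé's lemma, $\chi_p\to\phi$ locally uniformly and in $L^1$.

**Lemma 5.** *Let $p^{-1}\log n\to R\in[0,\infty)$ and $v=e^{-4R}$. Let $g_p$ be any joint PDFs with input marginal $\gamma$, and let $\iota:\mathbb R^q\to\mathbb R^q$ be measurable. Suppose that $(T(X),\iota(Y))$ converges in distribution under $g_p$ to a law $G$. Then, for any $f_p\in\mathcal F_n$,*
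$$
\liminf\mathrm{KL}(g_p\|f_p)\ge\inf_{H\in\mathcal H_v}\mathrm{KL}(G\|H).
$$

**Lemma 6.** *Let $p^{-1}\log N\to R\in[0,\infty)$, $v=e^{-4R}$, and $\theta\in\mathbb R$. There exist mixtures of at most $N$ Gaussians on $\mathbb R^p$ whose $L^1$ distance from $\gamma(x)\phi_1(T(x);\theta,v)/\chi_p(T(x))$ tends to zero.*

### 4.1 Proof of Theorem 1

**Sufficiency.** Let $\tilde{\mathbf A}_k$ retain the $r_p$ eigenvalues of $\mathbf A_k$ that are largest in modulus. Define $\tilde Q_k$ as in (2), with $\tilde{\mathbf A}_k$ in place of $\mathbf A_k$. Let $\mathbf P$ project onto the span of the $b_k$ and of the ranges of the $\tilde{\mathbf A}_k$. Its rank $m$ is $o(\log n)$.

Put $s=(m+1)/\log n$, so that $s\to0$ and $m\log(1/s)=o(\log n)$. For $u$ in the range of $\mathbf P$, let
$$
f_u(x,y)=\phi_p\big(x;\sqrt{1-s}\,u,\ \mathbf I-(1-s)\mathbf P\big)\,h(y|\tilde Q(u)),
$$
which belongs to $\mathcal F_K$.

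Let $U$ be standard normal on the range of $\mathbf P$, and draw $(X,Y)$ from $f_U$. Then $X\sim\gamma$, and corresponding coordinates of $U$ and $\mathbf PX$ have correlation $\sqrt{1-s}$. Hence
$$
\mathbb E\big(\tilde Q_k(X)-\tilde Q_k(U)\big)^2=4s\|\tilde{\mathbf A}_k\|_F^2+2\big(1-\sqrt{1-s}\big)\|b_k\|^2\to0.
$$
Also, $\mathbb E(Q_k(X)-\tilde Q_k(X))^2=2\tau(\mathbf A_k,r_p)^2\to0$. It follows that
$$
\|\mathbb Ef_U-g_p\|_1\le2\,\mathbb E\|\tilde Q(U)-Q(X)\|\to0.
$$
Furthermore,
$$
\log\frac{f_U(X,Y)}{\rho_0(X,Y)}\le\log K+\frac m2\log\frac1s+\frac{\|\mathbf PX\|^2}{2}=o_{\mathbb P}(\log n).
$$
Apply Lemma 1 with $\rho=\rho_0$, $\Lambda=\sqrt n$, and $N=\lfloor n/K\rfloor-1$. We obtain $f_p\in\mathcal F_{n-K}$ with $\|f_p-g_p\|_1\to0$. Lemma 2, with $L=1$ and $\eta\downarrow0$, gives $\mathcal E_p(n)\to0$.

**Necessity.** Suppose that $\mathcal E_p(n)\to0$, but that (3) fails for every $r_p=o(\ell)$, where $\ell=\log n$. By Pinsker's inequality, there are $f_p\in\mathcal F_n$ with $\|f_p-g_p\|_1\to0$. We show that this forces a nonconstant soft-max function to be entire.

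Work along the subsequence of Lemma 4, and put
$$
U_k=X^\top\mathbf P\mathbf A_k\mathbf PX-\operatorname{tr}(\mathbf P\mathbf A_k\mathbf P)+b_k^\top X+c_k,\qquad W_k=X^\top\mathbf D_kX-\operatorname{tr}\mathbf D_k.
$$
Under $g_p$, the vector $U$ is tight, and it is independent of $W$ because it is a function of $\mathbf PX$. By (i), $Q(X)-U-W\to0$ in probability. By (iii), the operator norms of the $\mathbf D_k$ tend to zero. Lyapunov's theorem and the Cramér–Wold device then show that $W$ converges in distribution to $N(0,\Gamma)$.

Along a further subsequence, $(U,W,Y)$ thus converges in distribution to a triple $(U^\circ,W^\circ,Y^\circ)$. Here $W^\circ\sim N(0,\Gamma)$ is independent of $U^\circ$, and $Y^\circ$ has conditional PDF $h(\cdot|U^\circ+W^\circ)$. The same convergence holds under $f_p$.

Let $\mathbb V$ be the range of $\Gamma$, and let $\kappa$ be its least positive eigenvalue. For $u\in\mathbb V$, put $\mathbf D_u=\sum_ku_k\mathbf D_k$. We have
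$$
\lim\|\mathbf D_u\|_F^2\ge\frac{\kappa\|u\|^2}{2},\qquad \|\mathbf D_u\|_{(r)}^2\le K\|u\|^2\max_k\|\mathbf D_k\|_{(r)}^2.
$$
By (iii), we can therefore fix $\delta>0$ such that
$$
\liminf\tau(\mathbf D_u,3\delta\ell)^2\ge\kappa\|u\|^2/4\qquad\text{for all }u\in\mathbb V. \tag{7}
$$

Take $s$ from Lemma 3, and consider a component $z$ of $f_p$ that is not narrow. Within this component, $X$ given $(\mathbf PX,Y)$ is Gaussian with some covariance $\tilde\Sigma$, and $\Sigma_z-\tilde\Sigma$ has rank at most $\operatorname{rank}\mathbf P+q$. Thus $\tilde\Sigma$ has at most
$$
j=\lceil\delta\ell\rceil+\operatorname{rank}\mathbf P+q
$$
eigenvalues in $[0,s]$, and $2j\le3\delta\ell$ for large $p$. Let $\Pi$ project onto the remaining eigenspaces of $\tilde\Sigma$. Since $\mathbf D_u-\Pi\mathbf D_u\Pi$ has rank at most $2j$,
$$
\sigma_i\big(\tilde\Sigma^{1/2}\mathbf D_u\tilde\Sigma^{1/2}\big)\ge s\,\sigma_i(\Pi\mathbf D_u\Pi)\ge s\,\sigma_{i+2j}(\mathbf D_u).
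$$
By (F2), within this component,
$$
\big|\mathbb E\big[e^{\mathrm iu^\top W}\mid\mathbf PX,Y\big]\big|\le\prod_{i>3\delta\ell}\big(1+4s^2\sigma_i(\mathbf D_u)^2\big)^{-1/4}.
$$
The right-hand side does not depend on $z$. By (7), and since $\sigma_1(\mathbf D_u)\to0$, its upper limit is at most $e^{-\beta\|u\|^2}$, where $\beta=s^2\kappa/4$.

The narrow components have vanishing weight, by Lemma 3. Summing over $z$ and passing to the limit, we obtain
$$
\big|\mathbb E\,\psi(U^\circ,Y^\circ)e^{\mathrm iu^\top W^\circ}\big|\le e^{-\beta\|u\|^2}\,\mathbb E|\psi(U^\circ,Y^\circ)|
$$
for every bounded continuous $\psi$. Such functions are dense in $L^1$, so, almost surely,
$$
\big|\mathbb E\big[e^{\mathrm iu^\top W^\circ}\mid U^\circ,Y^\circ\big]\big|\le e^{-\beta\|u\|^2}. \tag{8}
$$
By continuity in $u$, a single null set serves for all $u\in\mathbb V$.

Given $(U^\circ,Y^\circ)=(a,y)$, the PDF of $W^\circ$ at $w\in\mathbb V$ is a constant times a Gaussian PDF times $h(y|a+w)$. By (8) and Fourier inversion, this PDF extends to an entire function. The Gaussian factor has no complex zeros.

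Fix a nonzero $w\in\mathbb V$, and note that $w_K=0$. We conclude that, for some $a$ and Lebesgue-almost every $y$, the function $\zeta\mapsto h(y|a+\zeta w)$ extends to an entire function. By (F3), the vectors $(h_k(y))_{k\in[K]}$ for these $y$ span $\mathbb R^K$. Therefore
$$
S_K(a+\zeta w)=\frac{e^{a_K}}{\sum_ke^{a_k+\zeta w_k}}
$$
also extends to an entire function. This contradicts (F4). $\square$

### 4.2 Proof of Theorem 2

Lemma 5, with $\iota$ the identity, gives $\liminf\mathcal E_p(n)\ge J(v)$, where $v=e^{-4R}$.

For the upper bound, fix $H\in\mathcal H_v$ with $\mathrm{KL}(G\|H)<\infty$. We may assume that $H$ has a PDF. Indeed, its first coordinate is conditionally absolutely continuous, so its singular part is its restriction to a Lebesgue-null set of values of $y$. Removing that part and renormalizing keeps us in $\mathcal H_v$, and does not increase the divergence.

Smoothing in $y$ and discretizing the law of $(T',Y')$ shows that $H$ is an $L^1$ limit of finite mixtures
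$$
H'(t,y)=\sum_{l=1}^m\alpha_l\,\phi_1(t;t_l,v)\,\phi_q(y;y_l,\varepsilon\mathbf I).
$$
Fix one such $H'$, and apply Lemma 6 to each $t_l$, with $N=\lfloor(n-K)/m\rfloor$. We obtain $f_p\in\mathcal F_{n-K}$ within $o(1)$, in $L^1$, of
$$
\bar f_p(x,y)=\gamma(x)\,\frac{H'(T(x),y)}{\chi_p(T(x))}.
$$
The law of $\bar f_p/g_p$ under $g_p$ converges to the law of $H'/G$ under $G$. By Lemma 2,
$$
\limsup\mathcal E_p(n)\le-\int\log\big[(1-\eta)H'/G+\eta/K\big]\,dG.
$$
The integrand, with its minus sign, is at most $\log(K/\eta)$. Let $H'\to H$ almost everywhere, and apply Fatou's lemma. This gives $\limsup\mathcal E_p(n)\le\mathrm{KL}(G\|H)-\log(1-\eta)$. Finally, let $\eta\downarrow0$ and take the infimum over $H$. $\square$

### 4.3 Proof of Theorem 3

**Upper bound in (4).** We may assume that $v<1$. We use a truncated form of the classical device of canceling Gaussian noise with imaginary noise. Stefanski (1989) uses this device, and notes the obstruction that the poles of the logistic function create.

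Put $a=\pi/(2\Delta)$ and $\beta=\sqrt{v/(1-v)}$. If $|\operatorname{Im}\zeta|\le a$, then every term of
$$
1/w_k(\zeta)=\sum_le^{c_l-c_k+(d_l-d_k)\zeta}
$$
has nonnegative real part, and one term equals 1. Thus $w_k$ is holomorphic on this strip, with $|w_k|\le1$ and $\operatorname{Re}w_k\ge0$. The functions
$$
m_k(t)=\mathbb E\big[\operatorname{Re}w_k(t+\mathrm i\beta\xi')\ \big|\ |\beta\xi'|\le a\big]
$$
are therefore nonnegative, and they sum to one.

Let $T'\sim N(0,1-v)$, and draw $Y'$ from $\sum_km_k(T'/(1-v))h_k$. Let $H\in\mathcal H_v$ be the law of $(T'+\sqrt v\,\xi,Y')$. Its first coordinate is standard normal. Given that this coordinate equals $t$, the variable $T'/(1-v)$ has law $N(t,\beta^2)$. Hence
$$
H(t,y)=\phi(t)\sum_k\mathbb E\,m_k(t+\beta\xi)\,h_k(y).
$$
By positivity, and then by the mean value property on circles about $t$,
$$
\mathbb E\,m_k(t+\beta\xi)\ge\mathbb E\big[\operatorname{Re}w_k\big(t+\beta(\xi+\mathrm i\xi')\big)\mathbf 1\{\beta|\xi+\mathrm i\xi'|\le a\}\big]=\big(1-e^{-a^2/(2\beta^2)}\big)w_k(t).
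$$
Thus $H\ge(1-e^{-a^2/(2\beta^2)})G$, which gives the bound.

**Lower bound in (4).** In this paragraph, $C$ denotes constants that do not depend on $v$ or $H$. Let $H\in\mathcal H_v$ arise from $(T',Y')$, and write $\eta^2=\mathrm{KL}(G\|H)$. By (F3), there is a linear combination $\psi$ of the $h_k$ with $\int\psi h_k=\mathbf 1\{k=K\}$. Define the entire functions
$$
F(\zeta)=\mathbb E\big[\psi(Y')\phi_1(\zeta;T',v)\big],\qquad Z(\zeta)=\sum_ke^{c_k+d_k\zeta},\qquad \Phi(\zeta)=\int_0^\zeta(ZF-\phi).
$$
Since $w_K=1/Z$, Pinsker's inequality gives $\|F-\phi/Z\|_{L^1(\mathbb R)}\le C\eta$. Consequently, $|\Phi|\le C\eta$ on $[-1,1]$. We may suppose that $C\eta\le1$, since the bound is immediate otherwise.

By (F4), $Z$ has a zero $\zeta_0$, which is not real. On the disk $|\zeta|\le|\zeta_0|+2$, we have $|\Phi|\le e^{C/v}$. Apply the two-constants theorem to this disk with $[-1,1]$ removed. On a fixed small circle about $\zeta_0$, it gives $|\Phi|\le(C\eta)^\alpha e^{C/v}$, where $\alpha>0$ depends only on $\zeta_0$. By Cauchy's estimate,
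$$
0<|\phi(\zeta_0)|=|\Phi'(\zeta_0)|\le C\eta^\alpha e^{C/v}.
$$
Since $v\le1$, this implies $\eta^2\ge e^{-C_0/v}$.

**Proof of (5).** By Theorem 2, $\mathcal E_p(\lfloor v^{-p/4}\rfloor)\to J(v)$ for each $v<1$. If $1/v=C_2\log(1/\epsilon)$ and $C_2$ is large enough, then (4) gives $J(v)<\epsilon$. If $1/v=C_1\log(1/\epsilon)>1$, with $C_1=1/(2C_0)$, then (4) gives $J(v)\ge\sqrt\epsilon>\epsilon$. When $C_1\log(1/\epsilon)\le1$, the lower bound is trivial. $\square$

### 4.4 Proof of Theorem 4

Let $\iota(y)$ be the element of $[K]$ nearest to $y$. Under $g_p$, the pair $(T(X),\iota(Y))$ converges in distribution to the law with density $G_0(t,k)=\phi(t)w_k(t)$. Put $H^*(t,k)=\omega_k\phi(t-\theta_k)$ and $J_0=\mathrm{KL}(G_0\|H^*)$.

We first show that $H^*$ is optimal in $\mathcal H_1$, by checking the gradient condition of Lindsay (1983). Let $\mathbb E_k$ denote expectation for a variable $T$ with PDF $\phi w_k/\omega_k$, whose mean is $\theta_k$. The function $\log w_k$ is concave. Hence every exponential tilt of this PDF has the form $e^{-V}$ with $V''\ge1$, and so has variance at most 1 (Brascamp and Lieb, 1976). Integrating the second derivative of the cumulant generating function twice gives, for every $\theta$,
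$$
\mathbb E_k\frac{\phi(T-\theta)}{\phi(T-\theta_k)}=\mathbb E_k\exp\Big[(\theta-\theta_k)(T-\theta_k)-\frac{(\theta-\theta_k)^2}2\Big]\le1.
$$
On $\mathbb R\times[K]$, any $H\in\mathcal H_1$ has density $\int\phi(t-\theta)\,\nu(d\theta,k)$, where $\nu$ has total mass at most 1. Thus $\int(H/H^*)\,dG_0\le1$, and Jensen's inequality gives $\mathrm{KL}(G_0\|H)\ge J_0$. By Lemma 5,
$$
\liminf\mathcal E_p(2n)\ge J_0. \tag{9}
$$

For fixed $\theta$, a direct calculation gives
$$
\log\frac{\phi_p\big(x;0,(1+\theta\sqrt{2/p})\mathbf I\big)}{\gamma(x)}=(\theta+o(1))\,T(x)-\frac{\theta^2}2+o(1), \tag{10}
$$
where the $o(1)$ terms do not depend on $x$. The log-sum inequality, (10), and $\mathbb E_\gamma T^2=1$ yield $\limsup\mathrm{KL}(g_p\|f_p^*)\le J_0$. Together with (9), this shows that $\mathrm{KL}(g_p\|f_p^*)$ and $\mathcal E_p(n)$ both tend to $J_0$.

Now let $f_p$ be as in the theorem. Since $(f_p+f_p^*)/2\in\mathcal F_{2n}$, (9) implies that
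$$
\int g_p\log\cosh\Big(\frac12\log\frac{f_p}{f_p^*}\Big)=\frac{\mathrm{KL}(g_p\|f_p)+\mathrm{KL}(g_p\|f_p^*)}2-\mathrm{KL}\Big(g_p\Big\|\frac{f_p+f_p^*}2\Big)\to0.
$$
Therefore $f_p/f_p^*\to1$ in probability under $g_p$.

By (10), $f_p^*/g_p$ is bounded, uniformly in large $p$, wherever $T$ is bounded. Also, $T$ is tight under $f_p^*$. The convergence in probability thus holds under $f_p^*$ as well, and
$$
\|f_p-f_p^*\|_1=2\int f_p^*\,(1-f_p/f_p^*)_+\to0.
$$

Finally, if $f_X^*$ is the input marginal of $f_p^*$, then
$$
\int\|f_p(\cdot|x)-f_p^*(\cdot|x)\|_1\,f_X^*(x)\,dx\le2\|f_p-f_p^*\|_1\to0.
$$
By (10), wherever $T$ is bounded, $\gamma/f_X^*$ is bounded and the gates of $f_p^*$ converge uniformly to $w_k^*(T)$. The norm in (6) is at most 2, and $T$ is tight under $\gamma$, so (6) follows. $\square$

### 4.5 Proof of Corollary 1

Take $w_1(t)=1/(1+e^{-\lambda(t-c)})$, and fix $a$ with $e^{-a}<\epsilon$. First consider the limit $\lambda=\infty$, in which $w_1=\mathbf 1_{(c,\infty)}$. Then $\theta_2=-\phi(c)/\omega_2$, and $\omega_1\sim\phi(c)/c$ as $c\to\infty$.

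The interval $(c,c+a/c)$ has probability $1-e^{-a}+o(1)$ under $\phi w_1/\omega_1$. Uniformly on this interval,
$$
w_1^*(t)\le\frac{\omega_1\phi(0)}{\omega_2\phi(t-\theta_2)}=O(1/c).
$$
Fix a sufficiently large $c$. As $\lambda\to\infty$, the numbers $\omega_k$ and $\theta_k$ converge to their limiting values, and $w_1$ converges almost everywhere. A sufficiently large finite $\lambda$ therefore has the required property. $\square$

## 5 Discussion and conclusions

Nguyen et al. (2019) showed that the product of two Gaussian gated conditional PDFs with constant experts is again such a PDF, with the product of the numbers of experts. Our results concern multiplication by the input PDF. Even when that PDF is a single Gaussian, approximating the product can turn two experts into exponentially many. Conditional denseness theorems therefore do not, by themselves, account for the behavior of jointly fitted models.

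The cause is the quadratic part of the gate, which is what distinguishes Gaussian gates from soft-max gates. A conditional model obtains a steep curved boundary by placing the data in the tails of its Gaussians. A joint model must keep its Gaussians on the data. It can then sharpen such a boundary only by shrinking them in many directions, and it needs exponentially many shrunken Gaussians to cover the input. These errors are population quantities, so more data do not remove them. For the targets (2), the conditional objective is minimized exactly with $K$ experts.

Some questions remain. Theorem 1 covers all spectra, but we have computed the limiting error only for radial gates. Theorem 4 requires the overlap between the true experts to vanish. We have also not determined the sharp constant in (5), or treated non-Gaussian inputs.

## Appendix

### Proof of Lemma 1

Draw $u_1,\dots,u_N$ independently from the law of $U$. Split $f_u$ into $f_u'=f_u\mathbf 1\{f_u\le\Lambda\rho\}$ and a remainder. The remainder contributes at most $2\mathbb P(f_U(V)>\Lambda\rho(V))$ to the expected $L^1$ error.

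At each point, the average of the $f'_{u_i}$ has variance at most $\Lambda\rho\,\mathbb Ef_U/N$. Since $\int\sqrt{\rho\,\mathbb Ef_U}\le1$, this part contributes at most $\sqrt{\Lambda/N}$. Some realization does no worse than the expectation. $\square$

### Proof of Lemma 2

The PDF $(1-\eta)f_p+\eta\rho_0$ belongs to $\mathcal F_n$, and $\rho_0\ge g_p/K$. Hence
$$
\mathcal E_p(n)\le-\int g_p\log\big[(1-\eta)f_p/g_p+\eta/K\big].
$$
We have $(f_p-\bar f_p)/g_p\to0$ in $L^1(g_p)$, so $f_p/g_p$ converges in distribution to $L$. The function $r\mapsto-\log[(1-\eta)r+\eta/K]$ is continuous and bounded above on $[0,\infty)$. The claim follows from the portmanteau theorem. $\square$

### Proof of Lemma 3

Put $d=\lceil\delta\log n\rceil$. For narrow $z$, let $\mathbf P_z$ project onto the span of $d$ orthogonal eigenvectors of $\Sigma_z$ with eigenvalues at most $s$. By Markov's inequality, component $z$ gives probability at least $1/2$ to the cylinder
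$$
\{x:\|\mathbf P_z(x-\mu_z)\|^2\le2sd\}.
$$
The $\gamma$-measure of this cylinder is at most $(2\pi)^{-d/2}$ times the volume of a $d$-dimensional ball of radius $\sqrt{2sd}$. This is at most $(2es)^{d/2}\le n^{-2}$.

The union of the cylinders thus has $\gamma$-measure at most $1/n$. Its measure under the mixture is at least half of the total narrow weight. The two measures differ by $o(1)$. $\square$

### Proof of Lemma 4

If $\max_k\tau(\mathbf A_k,\ell/j)\to0$ for every $j\in\mathbb N$, then a diagonal argument gives (3), contrary to our assumption. We can therefore pass to a subsequence along which $\tau(\mathbf A_k,\ell/j)^2\to t_{kj}$ for all $k$ and $j$, with some $t_{kj}>0$.

As $j\to\infty$, $t_{kj}$ increases to a limit $t_k\le M^2$. Choose $j_p\to\infty$ so slowly that $r=\lfloor\ell/j_p\rfloor$ satisfies $\tau(\mathbf A_k,r)^2\to t_k$ for each $k$.

Obtain $\mathbf A_k'$ from $\mathbf A_k$ by setting its $r$ eigenvalues of largest modulus to zero. For fixed $j$, we eventually have $r\le\ell/(2j)$, and then
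$$
\|\mathbf A_k'\|^2_{(\ell/(2j))}\le\tau(\mathbf A_k,r)^2-\tau(\mathbf A_k,\ell/j)^2\to t_k-t_{kj}. \tag{11}
$$

Let $\mathbf P$ project onto the span of the $b_k$ and of the ranges of the $\mathbf A_k-\mathbf A_k'$. Its rank is at most $K(r+1)=o(\ell)$. Put $\mathbf D_k=(\mathbf I-\mathbf P)\mathbf A_k'(\mathbf I-\mathbf P)$. Compression does not increase singular values, so (11) gives (iii).

By (11), we also have $\|\mathbf P\mathbf A_k'\|_F\le\|\mathbf A_k'\|_{(\operatorname{rank}\mathbf P)}\to0$. Property (i) follows, because
$$
\mathbf A_k-\mathbf P\mathbf A_k\mathbf P-\mathbf D_k=\mathbf P\mathbf A_k'(\mathbf I-\mathbf P)+(\mathbf I-\mathbf P)\mathbf A_k'\mathbf P.
$$
For the same reason, $\|\mathbf D_k\|_F^2\to t_k$. Some $t_k$ is positive, so a further subsequence gives (ii). $\square$

### Proof of Lemma 5

**Discarding extreme components.** Put $a=p^{2/3}$, and define
$$
\mathbb S=\{x:|\,\|x\|^2-p\,|\le a\},\qquad E_z=\{x:(x-\mu_z)^\top\Sigma_z^{-1}(x-\mu_z)\le p+a\}.
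$$
Call component $z$ *small* if $|\Sigma_z|^{1/2}<e^{-2a}/n$. Call it *long* if $\Sigma_z$ has an eigenvalue greater than $p^3$, and *regular* if it is neither small nor long.

If $z$ is small and $x\in\mathbb S\cap E_z$, then
$$
\frac{\gamma(x)}{\phi_p(x;\mu_z,\Sigma_z)}\le|\Sigma_z|^{1/2}e^a\le\frac{e^{-a}}n.
$$
Let $\Omega$ be $\mathbb S$ with the sets $E_z$ of all small components removed. By this bound and Chebyshev's inequality, $\gamma(\Omega)\to1$.

A small component gives $\Omega$ probability at most $2p^{-1/3}$, again by Chebyshev's inequality. A long component gives it probability at most $2/p$, because a Gaussian coordinate of variance greater than $p^3$ must then lie in $[-\sqrt{2p},\sqrt{2p}]$.

**Bounding the spread of a regular component.** Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $\Sigma_z$. Let $\tilde s_1\ge\dots\ge\tilde s_p>0$ be those of the covariance of $X$ given $Y$, within the component. The two matrices differ by a matrix of rank at most $q$, so $\tilde s_i\ge s_{i+q}$ for $i\le p-q$.

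Put $j=\lceil\sqrt p\,\rceil$ and $p'=p-j-q$. If $\tilde s_j\ge p^{1/4}$, then $\sum_i\min(\tilde s_i,p^{1/4})^2\ge p$. Otherwise, the arithmetic–geometric mean inequality gives
$$
\sum_i\min(\tilde s_i,p^{1/4})^2\ge\sum_{i>j+q}s_i^2\ge p'\big(n^{-2}e^{-4a}p^{-3(j+q)}\big)^{2/p'}=p\,(v+o(1)).
$$
In either case, we can choose $0<t_i\le\min(\tilde s_i,p^{1/4})$ such that $\sum_it_i^2=pv_p$, where $v_p\to v$ does not depend on $z$.

**Extracting independent noise.** Given $Y$, the variable $\|X\|^2$ has the law of $\sum_i(m_i+\sqrt{\tilde s_i}\,\xi_i)^2$, where only the $m_i$ depend on $Y$. For $0<t\le s$ and $\lambda\ge0$,
$$
\frac{\mathbb E\,e^{-\lambda(m+\sqrt s\xi)^2}}{\mathbb E\,e^{-\lambda t\xi^2}}
=\exp\Big[-\int_0^\infty(1-e^{-\lambda r})\Big(\frac{e^{-r/(2s)}-e^{-r/(2t)}}{2r}+\frac{m^2e^{-r/(2s)}}{4s^2}\Big)dr\Big].
$$
The right-hand side is the Laplace transform of a compound Poisson law. Thus $(m+\sqrt s\,\xi)^2$ has the law of $t\xi^2$ plus an independent variable.

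The $t_i$ do not depend on $Y$. Within a regular component, $(T(X),Y)$ therefore has the law of $(T'+W_z,Y)$, where
$$
W_z=\frac1{\sqrt{2p}}\sum_it_i(\xi_i^2-1)
$$
is independent of $(T',Y)$. The variance of $W_z$ is $v_p$, and each summand has standard deviation at most $p^{-1/4}$. By Lyapunov's theorem, $W_z$ converges in distribution to $N(0,v)$, uniformly over regular $z$.

**Passing to the limit.** Let $\nu_p$ be the sum, over regular $z$, of $\pi_z$ times the law of $(T',\iota(Y))$. Pass to a subsequence that attains the lower limit in the lemma, and along which $\nu_p$ converges vaguely to a measure $\nu$. Complete $\nu$ to a probability measure, and let $H\in\mathcal H_v$ be the resulting law.

Let $\psi\ge0$ be Lipschitz with compact support. The function $(t,y)\mapsto\mathbb E\,\psi(t+\sqrt v\,\xi,y)$ is continuous and vanishes at infinity. The preceding steps give
$$
\limsup\int\psi(T(x),\iota(y))\,\mathbf 1_\Omega(x)\,f_p(x,y)\,dx\,dy\le\int\psi\,dH.
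$$
Apply (F1) to the test function $\psi(T(x),\iota(y))\mathbf 1_\Omega(x)$. Since $\gamma(\Omega)\to1$,
$$
\liminf\mathrm{KL}(g_p\|f_p)\ge\int\log(1+\psi)\,dG-\log\Big(1+\int\psi\,dH\Big).
$$
The supremum over $\psi$ is $\mathrm{KL}(G\|H)$. $\square$

### Proof of Lemma 6

A rotation-invariant PDF under which $T$ has PDF $k$ equals $\gamma(x)k(T(x))/\chi_p(T(x))$. Its $L^1$ distance from the function in the lemma is thus at most $\|k-\phi_1(\cdot;\theta,v)\|_1$.

If $R=0$, take the single Gaussian $N(0,(1+\theta\sqrt{2/p})\mathbf I)$. Under it, $T$ has the law of $\theta+(1+\theta\sqrt{2/p})T_0$, where $T_0\sim\chi_p$. Its PDF converges in $L^1$ to $\phi_1(\cdot;\theta,1)$, as required.

If $R>0$, define $s$ and $m>0$, for large $p$, by
$$
\frac p2\log\frac1s=\log N-p^{2/3},\qquad m^2=(1-s)p+\theta\sqrt{2p}.
$$
Then $s\to\sqrt v<1$. For a unit vector $u$, let
$$
f_u=\phi_p\big(\cdot;\ mu,\ s(\mathbf I-uu^\top)+p^{-1}uu^\top\big).
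$$
This Gaussian is flattened in the direction of its mean, which removes the linear fluctuation of $T$.

Under $f_u$, we have $\|X\|^2=(m+\xi_1/\sqrt p)^2+s\sum_{i=2}^p\xi_i^2$. Hence
$$
T(X)=\theta+s\,\frac{\sum_{i=2}^p\xi_i^2-p}{\sqrt{2p}}+o_{\mathbb P}(1),
$$
where the last term is independent of the sum. The PDF of $T(X)$ therefore converges in $L^1$ to $\phi_1(\cdot;\theta,v)$. If $U$ is uniform on the unit sphere, then $\mathbb Ef_U$ is rotation invariant, and so it is within $o(1)$ of the required function.

Finally, for $X$ drawn from $f_U$,
$$
\log\frac{f_U(X)}{\gamma(X)}=\frac{p-1}2\log\frac1s+\frac12\log p+\frac12\Big(\|X\|^2-\sum_{i=1}^p\xi_i^2\Big)=\log N-p^{2/3}+O_{\mathbb P}(\sqrt p).
$$
Apply Lemma 1 with $\rho=\gamma$ and $\Lambda=N\exp(-p^{2/3}/2)$. $\square$
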